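\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}[section]

\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Tn}{T_{\mathrm{node}}}
\newcommand{\Tl}{T_{\mathrm{link}}}
\newcommand{\low}{\operatorname{low}}

\begin{document}

\title{Cascaded Group Testing on Undirected Networks: Node Failures, and a Sharp Connectivity Threshold for Link Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascaded test examines items in a prescribed order and reports the first defective. We study zero-error, non-adaptive cascaded testing when the $N$ items are the nodes or the links of a connected undirected network, at most $K$ are defective, and every test is a walk from one reliable monitor. The task is to find each defective that the others do not cut off from the monitor. Our main result is that, for defective nodes, $2^{O(K)}\log N$ walks suffice in every such network, with no assumption on degrees or connectivity. For $K\ge3$ and $N\ge 9^K$, some networks require $\Omega((2+\sqrt6)^K\log N)$ walks. Binary tests can require $N$ walks even for $K=1$. The construction is randomized. It also shows that every connected graph has $2^{O(f)}\log N$ spanning trees that together preserve reachability from a root after any $f$ node failures. For defective links, we find the exact edge-connectivity that guarantees the doubly logarithmic cost of unconstrained cascaded testing. For fixed $K\ge 3$, the optimal number of walks is $\Theta(\log\log N)$ in every $(2K-3)$-edge-connected network, and $\Omega(\log N)$ in some $(2K-4)$-edge-connected networks.
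\end{abstract}

\section{Introduction}
Group testing, which goes back to Dorfman \cite{dorfman}, seeks at most $K$ defectives among $N$ items by testing pools of items. The standard test is binary: it says whether the pool contains a defective. If the pools are unrestricted, $O(K^2\log N)$ binary tests fixed in advance are enough; see \cite{ajs} for a survey.

In network tomography the items are nodes or links, and a pool must be the route of a probe. Binary designs of size $\mathrm{poly}(K,\log N)$ are known for networks with a large minimum cut \cite{harvey}, fast mixing \cite{ckms} or good expansion \cite{sw}. Some such hypothesis is needed. On a path monitored from one end, locating a single defective takes $N$ non-adaptive binary probes. For node failures, Ma et al.\ \cite{ma} study how the topology limits what binary probes can identify.

Mirza, Karamchandani and Balachandran \cite{mkb} introduced the \emph{cascaded} test, an ordered pool that returns its first defective. Let $T(N,K)$ be the least size of a zero-error non-adaptive cascaded design. They proved that $T(N,3)=\Theta(\log\log N)$, and gave a $\mathrm{poly}(\log\log N)$ bound for every fixed $K$. Their feasibility condition is Dushnik's condition for $K$-suitable permutations \cite{dushnik}. A theorem of Hajnal and Spencer \cite{spencer} therefore gives
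\begin{equation}\label{eq:spencer}
T(N,K)=\Theta(\log\log N)\quad\text{for every fixed }K\ge3 .
\end{equation}
Small-error recovery is treated in \cite{mkj}. Both \cite{mkb} and \cite{mkj} motivate the model by a probe that reports the first failure on its route. Their designs, however, may order the items arbitrarily, which a probe cannot do.

We ask how many cascaded tests are needed when each is a walk from a fixed monitor. A defective that is cut off from the monitor by other defectives affects no probe, so we ask for all the remaining defectives. We obtain three results.

\emph{1) Node failures in arbitrary networks.} Every connected undirected network has a zero-error non-adaptive design with $2^{O(K)}\log N$ probes (Theorem~\ref{thm:main}). For $K\ge3$ and $N\ge9^K$, some networks require $\Omega((2+\sqrt6)^K\log N)$ probes (Theorem~\ref{thm:nodeLB}). Thus for fixed $K\ge3$, cascaded feedback lowers the worst case over all topologies from linear in $N$ to $\Theta(\log N)$.

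\emph{2) Fault-tolerant spanning trees.} Every connected rooted graph has $2^{O(f)}\log N$ spanning trees such that, after any $f$ non-root nodes fail, each node still connected to the root keeps its root path in one of the trees (Corollary~\ref{cor:trees}). The closest earlier work is on independent spanning trees, begun by Itai and Rodeh \cite{ir}. There $k$ trees tolerate $k-1$ failures in a $k$-connected graph, and such trees exist for $k\le4$ \cite{ir,cm,zi,cly}. Our family is larger, but it exists for every $f$ and every connected graph.

\emph{3) A sharp threshold for link failures.} For $K\ge3$, every $(2K-3)$-edge-connected network needs at most $(2K-3)T(N,K)+O(K^5)$ probes (Theorem~\ref{thm:threshold}). For fixed $K$ this is $O(\log\log N)$, whereas edge-connectivity $2K-4$ can force $\Omega(\log N)$. Below the threshold we give upper and lower bounds in terms of the edge-connectivity (Theorems~\ref{thm:linkLB} and~\ref{thm:tradeoff}).

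The main difficulty with node failures is large degree. A probe can run into a defective hub along any of its links, and it must avoid all of them without knowing which nodes have failed. Connectivity oracles and labels deal with hubs through hierarchies of low-degree trees with logarithmically many levels \cite{dp,ppp}. We cannot afford a logarithmic loss, because each link into a defective costs us a constant factor in success probability. Our key step, Lemma~\ref{lem:prune}, constructs a random subgraph without knowledge of the failures. With probability $2^{-O(f)}$, a given target stays reachable in it while $f$ failed nodes can be approached along only $2f$ links. The construction uses Tarjan's low points \cite{tarjan}, Kosinas's description of a depth-first search tree after node failures \cite{kosinas}, and the random node sampling that is standard in fault tolerance (see \cite{ppp}).

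Section~\ref{sec:pf} sets up the model. Sections~\ref{sec:ad} and~\ref{sec:nonad} treat adaptive testing and the feasibility of non-adaptive designs. Lower bounds are in Section~\ref{sec:opt}, constructions in Section~\ref{sec:designs}, and open problems in Section~\ref{sec:disc}. The longer proofs are given in full in the appendices.

\section{Problem Formulation}\label{sec:pf}
A \emph{network} is a finite connected undirected graph $G$ with at least two nodes, one of which is the \emph{monitor} $s$. Its edges are called links. In the \emph{node model}, $G$ is simple and the items are the nodes other than $s$. In the \emph{link model}, the items are the links, and parallel links and loops are allowed. In both models $N$ is the number of items, and an unknown set $\K$ of at most $K$ items is defective.

A \emph{probe} is a walk that starts at $s$; it may repeat nodes and links. It returns the first defective item it meets, or $0$ if there is none. Listing its items in order of first appearance turns a probe into a cascaded test in the sense of \cite{mkb}. We say that a probe meets $v$ \emph{before} a set $B$ if it meets $v$ and has met no member of $B$ by then.

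\begin{definition}[Visible defective]
A defective $v$ is \emph{visible} if some probe returns it, that is, if $v$ can be reached from $s$ while avoiding $B=\K\setminus\{v\}$.
\end{definition}

Removing an invisible defective from $\K$ changes the output of no probe. The goal is therefore to recover the set of visible defectives. If no set of at most $K-1$ items disconnects $G$, this is all of $\K$.

\begin{exmp}
Take the node model on the cycle $s,v_1,v_2,v_3$. If $\K=\{v_1,v_2\}$, both defectives are visible, and the probe $(s,v_3,v_2,v_1)$ returns $v_2$. If $\K=\{v_1,v_2,v_3\}$, then $v_2$ is invisible.
\end{exmp}

\section{Adaptive Setting}\label{sec:ad}
The adaptive scheme of \cite{mkb} carries over. Let $\hat\K$ be the set of defectives found so far, and send a probe through every item in the component of $s$ in $G-\hat\K$. It either returns a new visible defective or shows that none is left. So $K$ probes suffice in every network.

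\section{Non-Adaptive Setting}\label{sec:nonad}
A \emph{design} is a collection of probes fixed in advance. It is \emph{feasible} if its outputs determine the visible defectives whenever $|\K|\le K$. The criterion of \cite[Theorem~1]{mkb} takes the following form.

\begin{claim}\label{cl:feasible}
A design is feasible if and only if, for every $\K$ with $|\K|\le K$, each visible defective is returned by some probe of the design.
\end{claim}
\begin{proof}
If the condition holds, the visible defectives are exactly the non-zero outputs. If a visible $v\in\K$ is never returned, then $\K$ and $\K\setminus\{v\}$ give the same outputs but have different visible defectives.
\end{proof}

Reconstruction thus consists of listing the non-zero outputs. To build a design, it is enough to find one good random probe.

\begin{claim}\label{cl:union}
Suppose that a random probe returns $v$ with probability at least $p$, for every $\K$ with $|\K|\le K$ and every visible $v\in\K$. Then some feasible design consists of at most $p^{-1}K\ln N+1$ outcomes of this random probe.
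\end{claim}
\begin{proof}
Each pair $(v,\K)$ is described by a $K$-tuple of items with first entry $v$, so there are at most $N^K$ pairs. With $T=\lfloor p^{-1}K\ln N\rfloor+1$ independent probes, the condition of Claim~\ref{cl:feasible} fails with probability at most $N^Ke^{-pT}<1$.
\end{proof}

\section{Optimal Testing Design}\label{sec:opt}
\begin{definition}
Let $\Tn(G,K)$ and $\Tl(G,K)$ be the least sizes of a feasible design for $G$ in the node model and the link model, respectively.
\end{definition}

\subsection{Lower Bound for Node Failures}
\begin{thm}\label{thm:nodeLB}
For $K\ge3$ and $N\ge3^K$, there is a network with $N$ items such that
\[
\Tn(G,K)\ge(2+\sqrt6)^{K-5}\log_2(N/3^K).
\]
\end{thm}
\begin{proof}[Proof Sketch]
We recursively build a graph with exponentially many pairs $(x,B)$, where $|B|=K-3$, such that no probe meets $x$ before $B$ for two different pairs. At each $x$ we attach a path with pendant leaves. The three remaining defectives then force logarithmically many probes for each pair. See Appendix~\ref{app:nodeLB}.
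\end{proof}

\subsection{Lower Bound for Link Failures}
\begin{thm}\label{thm:linkLB}
Let $2\le\lambda\le2K-4$ and $N\ge2K^2$. There is a $\lambda$-edge-connected network with $N$ links such that
\[
\Tl(G,K)\ge\max\{1,(\lambda/2)^{2K/\lambda-4}\}\,\log_2\frac{N}{2K}.
\]
\end{thm}
\begin{proof}
Put $m=\lceil\lambda/2\rceil\le K-2$ and $n=\lfloor N/(m+1)\rfloor-1$. Arrange nodes $x_0=s,x_1,\dots,x_n$ in a ring. Join $x_i$ to the next node by a bundle $P_i$ of $m$ parallel links, and put a loop $\ell_i$ at $x_i$. Add loops at $s$ until there are $N$ links. This network is $2m$-edge-connected.

Let $r=\lfloor(K-m-2)/(m-1)\rfloor$ if $m\ge2$, and $r=0$ if $m=1$. A \emph{pattern} $\sigma$ chooses one link from each of $P_0,\dots,P_{r-1}$. Let $B_\sigma$ consist of the other links of these bundles. A probe \emph{follows} $\sigma$ if it uses each of these bundles, and the first link it uses in each is the chosen one. A probe follows at most one pattern.

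Fix a feasible design and a pattern $\sigma$. For $r\le i\le n$, let $Q_i$ be the set of probes of the design that follow $\sigma$ and meet $\ell_i$ before $P_i$. For $r\le i<j\le n$, consider
\[
\K=B_\sigma\cup P_j\cup\{\ell_i,\ell_j\}.
\]
This set has size at most $K$ and $\ell_j$ is visible, so some probe returns $\ell_j$. That probe reaches $x_j$ without using $P_j$, so it first crosses each of $P_0,\dots,P_{j-1}$. Hence it follows $\sigma$ and lies in $Q_j$. It crosses $P_i$ before meeting $\ell_i$, so it is not in $Q_i$.

The sets $Q_r,\dots,Q_n$ are therefore distinct, and at least $\log_2(n-r+1)$ probes follow each of the $m^r$ patterns. Finally, $n-r+1\ge N/K-K\ge N/(2K)$, and for $\lambda\ge3$ we have
\[
r\ge\frac{K-3}{m-1}-2\ge\frac{2K}{\lambda}-4.\qedhere
\]
\end{proof}

For fixed $K$, the $\Omega(\log N)$ bound also holds for simple graphs. Replace each $x_i$ by a clique on $2m+1$ nodes and each bundle by a matching, and let $\ell_i$ be a link of the $i$th clique.

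\section{Feasible Testing Designs}\label{sec:designs}
\subsection{Node Failures in Arbitrary Networks}
Our probe is a random tour of a random subgraph. We describe the tour first.

Let $H$ be a connected loopless graph with at least two nodes, including $s$. Replace each node of degree $d$ by a path on $d$ vertices, and attach its $d$ links to distinct vertices of that path. The resulting graph $H^*$ has maximum degree at most $3$. Run depth-first search on $H^*$ from an end of the path replacing $s$, with each vertex trying its neighbours in an independent, uniformly random order. Contracting the paths turns the route of the search, including its backtracking, into a walk through all nodes of $H$. We call this the \emph{random tour} of $H$.

\begin{lemma}\label{lem:tour}
Let $C$ be a set of nodes that contains $s$ and $v$ and induces a connected subgraph of $H$. If $b$ links have exactly one end in $C$, then the random tour visits $v$ before leaving $C$ with probability at least $2^{-b}$.
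\end{lemma}

The short proof is in Appendix~\ref{app:tour}. Applied to $G$ itself, the lemma loses a factor exponential in the degrees of the defective nodes. The following procedure removes this dependence.

\smallskip
\noindent\textbf{Procedure $\mathcal P$:} Fix a depth-first search tree $R$ of $G$, rooted at $s$. Write $d(x)$ for the depth of $x$ and $R_x$ for the subtree rooted at $x$. Every link of $G$ joins a node, its \emph{lower end}, to an ancestor, its \emph{upper end}. Links outside $R$ are called \emph{back links}.
\begin{enumerate}
\item \emph{Sample.} Put each node in $A_1$ independently with probability $4/5$. Let $G_1$ consist of $R$ and the back links with both ends in $A_1$.
\item \emph{Prune.} Let $\low(x)$ be the least depth of the upper end of a back link of $G_1$ whose lower end is in $R_x$, or $\infty$ if there is no such link. Each node with children selects a \emph{preferred} child that minimizes $\low$, with ties broken by a fixed rule. The tree link from $u$ to a child $x$ is \emph{spare} if $x$ is not preferred and $\low(x)<d(u)$. Let $G_2$ be $G_1$ without its spare links.
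\item \emph{Restore.} Using fresh randomness, put each node in $A_2$ independently with probability $2/3$. Let $H$ consist of $G_2$ and the spare links with upper end in $A_2$.
\item \emph{Tour.} Output the random tour of $H$.
\end{enumerate}

\begin{exmp}
Join each of $x_1,\dots,x_n$ to both $s$ and a hub $u$. Let $R$ be the path $s,x_1,u$, with $x_2,\dots,x_n$ as children of $u$. Suppose that $u\notin A_2$. A non-preferred child that keeps its link to $s$ loses its link to $u$. A child that loses its link to $s$ can be reached only through $u$. So a walk from $s$ in $H$ can first arrive at $u$ along at most two links, however large $n$ is.
\end{exmp}

\begin{lemma}\label{lem:prune}
The graph $H$ is always connected and spanning. Let $B$ be a set of $f$ nodes other than $s$, and let $v$ be reachable from $s$ in $G-B$. With probability at least $83^{-f}$, there is a node set $C$ such that
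\begin{enumerate}
\item $s,v\in C$ and $C\cap B=\emptyset$;
\item $C$ induces a connected subgraph of $H$;
\item at most $2f$ links of $H$ have exactly one end in $C$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Sketch]
Because $R$ is a depth-first search tree, at most $2f$ back links reconnect $v$ to $s$ after $B$ fails. Suppose that $A_1$ contains their ends and avoids $B$. After pruning, a walk from $s$ can first meet a node of $B$ only from its parent or its preferred child. Pruning may destroy the route to $v$, but it leaves the graph connected. Deleting those $2f$ approach links thus leaves at most $2f+1$ components, and $2f$ spare links repair the route. It remains for $A_2$ to contain their upper ends and avoid $B$. See Appendix~\ref{app:prune}.
\end{proof}

\begin{thm}\label{thm:main}
Consider any network in the node model. If $B$ is a set of $f$ items and $v$ is reachable from $s$ in $G-B$, then the probe of Procedure $\mathcal P$ meets $v$ before $B$ with probability at least $332^{-f}$. Consequently, for every $K\ge1$,
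\[
\Tn(G,K)\le332^{K-1}K\ln N+1 .
\]
\end{thm}
\begin{proof}
Condition on an $H$ for which the set $C$ of Lemma~\ref{lem:prune} exists. By Lemma~\ref{lem:tour}, the tour visits $v$ before leaving $C$, and so before $B$, with probability at least $4^{-f}$. The overall probability is at least $83^{-f}4^{-f}=332^{-f}$. Now take $B=\K\setminus\{v\}$ and apply Claim~\ref{cl:union}.
\end{proof}

Procedure $\mathcal P$ runs in linear time and does not depend on $K$. Its probe uses each link at most twice. If an error probability $\varepsilon$ is allowed for each fixed $\K$, then $\lceil332^{K-1}\ln(K/\varepsilon)\rceil$ independent probes suffice, by a union bound over the defectives.

\begin{corollary}\label{cor:trees}
Let $G$ be a connected undirected graph with a root $s$ and $N\ge1$ other nodes, and let $f\ge0$. There is a family of at most $332^f(f+1)\ln N+1$ spanning trees with the following property. Whenever $|B|\le f$, $s\notin B$, and $v$ is reachable from $s$ in $G-B$, the $s$--$v$ path of some tree in the family avoids the node set $B$.
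\end{corollary}
\begin{proof}
Take the design of Theorem~\ref{thm:main} for $K=f+1$. For each probe, the links by which it first arrives at the nodes form a spanning tree. Every ancestor of $v$ in this tree is visited before $v$. For $v\ne s$, choose a probe that returns $v$ when $\K=B\cup\{v\}$.
\end{proof}

\subsection{Link Failures with Edge-Connectivity $2K-3$}
\begin{thm}\label{thm:threshold}
Let $K\ge3$ and $\lambda=2K-3$. Every $\lambda$-edge-connected network with $N$ links satisfies
\[
T(N,K)\le\Tl(G,K)\le\lambda\,T(N,K)+3\lambda^5 .
\]
In particular, $\Tl(G,K)=\Theta(\log\log N)$ for fixed $K$.
\end{thm}
\begin{proof}[Proof Sketch]
There are $\lambda$ spanning trees that use each link at most twice. If one of them avoids the other defectives, it lets us run an unconstrained design, an idea due to Harvey et al.\ \cite{harvey}. At connectivity $2K-3$ those defectives may meet every tree, but then they share almost no trees. In that case one of $O(\lambda^5)$ fixed $2$-edge-connected subgraphs contains the target and only one other defective. Two probes of that subgraph suffice. See Appendix~\ref{app:threshold}.
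\end{proof}

By Theorem~\ref{thm:linkLB}, the value $2K-3$ cannot be lowered for any $K\ge3$.

\subsection{Link Failures with Lower Edge-Connectivity}
\begin{thm}\label{thm:tradeoff}
For $\lambda\ge2$, every $\lambda$-edge-connected network with $N$ links satisfies
\[
\Tl(G,K)\le K\lambda^2(8\lambda)^{2K/\lambda}\ln N+1 .
\]
\end{thm}

The proof is in Appendix~\ref{app:tradeoff}. The exponent $2K/\lambda$ agrees with that of Theorem~\ref{thm:linkLB} up to an additive constant. Taking $\lambda=K\ge2$, we see that $O(K^5\log N)$ probes recover all defective links in any $K$-edge-connected network.

\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:main} needs the network to be undirected. Take directed paths $a_1,\dots,a_n$ and $b_1,\dots,b_n$, with $s=a_1$ and an arc from each $a_i$ to $b_i$. For $1<i<n$ and $\K=\{a_{i+1},b_{i-1},b_n\}$, the only route to $b_n$ uses the arc $a_ib_i$. The route for any larger index passes through $a_{i+1}$. So $n-2$ probes are needed for $K=3$, even if probes may retrace their steps.

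We leave three questions open. The best base of the exponential for node failures lies between $2+\sqrt6$ and $332$, and we have not determined it. The designs of Theorem~\ref{thm:main} are randomized, and a deterministic construction in time $2^{O(K)}\mathrm{poly}(N)$ would be useful. Finally, we do not know whether some node-connectivity depending only on $K$ guarantees $O(\log\log N)$ probes in the node model.

\appendices

\section{Proof of Theorem~\ref{thm:nodeLB}}\label{app:nodeLB}
\emph{The gadgets.} We define connected graphs $\Gamma_m$, each with an \emph{entry} $a$ and an \emph{exit} $b$. The graph $\Gamma_1$ is the single link $ab$. For $m\ge2$, take copies $U_1,U_2,W$ of $\Gamma_{m-1}$, with entries $u_1,u_2,w$, and five new nodes $a,h_1,h_2,y_1,y_2$. Join $a$ to the exits of $U_1$ and $U_2$. Add the link $h_1h_2$ and, for $i=1,2$, the path $u_i,h_i,y_i,w$. The entry of $\Gamma_m$ is $a$, and its exit is the exit of $W$. Then $\Gamma_m$ has $(3^{m+1}-5)/2$ nodes.

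A \emph{spine node} of a gadget is a node that lies on every path from its entry to its exit. The entry and the exit are spine nodes. Every spine node of $W$ is a spine node of $\Gamma_m$.

\emph{The demands.} For $0\le j\le m$ we construct a list $\D_j(\Gamma_m)$ of pairs $(x,B)$, called \emph{demands}, where $x$ is a node and $B$ is a set of $j$ nodes. They will satisfy:
\begin{itemize}
\item[(D1)] $a\notin B$, and $x$ is reachable from $a$ in $\Gamma_m-B$;
\item[(D2)] $B$ contains a spine node;
\item[(D3)] for any two entries $(x,B)$ and $(x',B')$ of the list, every $a$--$x$ path in $\Gamma_m-B$ meets $B'$.
\end{itemize}
By (D1) and (D2), no path in $\Gamma_m-B$ joins $x$ to the exit.

Let $\D_0$ be empty, and let $\D_1$ consist of $(a,\{b\})$. For $j\ge2$, and for each \emph{side} $i\in\{1,2\}$ with $i'=3-i$, include demands of three kinds:
\begin{itemize}
\item[(a)] $(x,B\cup\{h_{i'}\})$ for $(x,B)\in\D_{j-1}(W)$;
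\item[(b)] $(x,B\cup\{w\})$ for $(x,B)\in\D_{j-1}(U_{i'})$;
\item[(c)] $(x,B\cup\{u_{i'},y_i\})$ for $(x,B)\in\D_{j-2}(W)$.
\end{itemize}
We check the properties by induction. Each new set contains a spine node of $W$, which gives (D2).

Each new set also contains $h_{i'}$ or a spine node of $U_{i'}$. In kind (b), moreover, no path in $U_{i'}-B$ joins the exit of $U_{i'}$ to $x$. So an $a$--$x$ path that avoids the new set must cross $U_i$ from its exit to its entry. It must then continue as follows:
\[
\text{(a) } h_i,y_i,w;\quad
\text{(b) } h_i,h_{i'},u_{i'};\quad
\text{(c) } h_i,h_{i'},y_{i'},w .
\]
It ends with a path from the entry to $x$ inside the relevant copy, avoiding $B$. Such paths exist, which gives (D1).

For (D3), first take demands of different sides. A path for side $i$ contains $h_i$ and all spine nodes of $U_i$, and every set of side $i'$ contains one of these. Next take demands of the same side and different kinds. A path of kind (a) contains $w$ and $y_i$. One of kind (b) contains $h_{i'}$ and $u_{i'}$. One of kind (c) contains $h_{i'}$ and $w$. In each case the path meets the sets of both other kinds. For the same side and kind, apply (D3) inside the copy.

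The length $d_j$ of the list satisfies $d_1=1$, $d_2=4$ and $d_j=4d_{j-1}+2d_{j-2}$. Since $\beta=2+\sqrt6$ satisfies $\beta^2=4\beta+2$, we get $d_j\ge\beta^{j-2}$ for $j\ge1$.

\emph{The network.} If $K\ge4$, take $\Gamma_{K-3}$ with monitor $s=a$ and the demands $\D_{K-3}$. If $K=3$, take the single node $s$ and the demand $(s,\emptyset)$. Either way there are at most $3^{K-2}/2$ nodes and at least $\beta^{K-5}$ demands.

Put $n=\lceil N/3^K\rceil\le2N/3^K$. At each node $x$ attach a new path $x=g_0,g_1,\dots,g_n$, together with a leaf $\ell_i$ adjacent to $g_{i-1}$ for $1\le i\le n$. There are now at most $(2n+1)3^{K-2}/2\le N$ nodes. Add leaves at $s$ until there are $N$ items.

A probe \emph{serves} $(x,B)$ if it meets $x$ before $B$. Suppose that a probe serves both $(x,B)$ and $(x',B')$, and reaches $x$ no later than $x'$. Its route to $x$ contains an $a$--$x$ path in the gadget that avoids $B$. By (D3) this path meets $B'$, a contradiction. So each probe serves at most one demand.

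Fix a feasible design and a demand $(x,B)$, and consider the path attached at $x$. Let $Q_i$ be the set of probes of the design that serve $(x,B)$ and meet $\ell_i$ before $g_i$. For $i<j$, let $\K=B\cup\{\ell_i,\ell_j,g_j\}$. Then $\ell_j$ is visible, so some probe returns it. This probe lies in $Q_j$. It passes $g_i$ before meeting $\ell_i$, so it is not in $Q_i$.

Hence $Q_1,\dots,Q_n$ are distinct, and at least $\log_2n$ probes serve $(x,B)$. Summing over the demands proves the theorem. \qed

\section{Proof of Lemma~\ref{lem:tour}}\label{app:tour}
We prove the following statement by induction on $|X|$.

\emph{Let $J$ be a graph of maximum degree at most $3$. Let $X$ induce a connected subgraph, with $b$ edges leaving $X$. Let $r,z\in X$, where $r$ has degree at most $2$. Then random depth-first search from $r$ visits $z$ before leaving $X$ with probability at least $2^{-b}$.}

This is clear if $r=z$. Otherwise let $X'$ be the component of $J[X]-r$ that contains $z$. Let $b'$ be the number of edges of $J-r$ leaving $X'$. These edges all leave $X$, so $b'\le b$.

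Suppose that the search enters $X'$ before leaving $X$. It does so from $r$, at a vertex $r'$ of degree at most $2$ in $J-r$. No neighbour of $X'$ other than $r$ has been visited, and the random orders at the vertices of $X'$ have not been used. So, until it visits $z$ or leaves $X$, the search is distributed as a random search of $J-r$ from $r'$. By induction, it succeeds with conditional probability at least $2^{-b'}$.

If $b'=b$, every edge leaving $X$ starts in $X'$, so the search certainly enters $X'$ before leaving $X$. If $b'<b$, its first step enters $X'$ with probability at least $1/2$, since $r$ has degree at most $2$ and has a neighbour in $X'$. In both cases the success probability is at least $2^{-b}$.

To obtain the lemma, take $J=H^*$ and let $X$ be the union of the paths replacing the nodes of $C$. Let $r$ be the starting vertex, and let $z$ be any vertex of the path replacing $v$. \qed

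\section{Proof of Lemma~\ref{lem:prune}}\label{app:prune}
\emph{Step 1: $G_2$, and hence $H$, is connected.} It suffices to join each $x\ne s$ in $G_2$ to a node of smaller depth. This is immediate unless the link from $x$ to its parent is spare, in which case $\low(x)<d(x)$.

If a node $y$ has $\low(y)<\infty$, then either $y$ is the lower end of a back link attaining $\low(y)$, or its preferred child has the same value of $\low$. Following preferred children from $x$, we therefore reach a back link whose upper end has depth $\low(x)$. Links to preferred children are not spare, and neither are back links. So this route lies in $G_2$.

\emph{Step 2: the first sample.} Call the components of $R-B$ \emph{pieces}. A piece is \emph{inner} if it contains the parent of a node of $B$. There are at most $f$ inner pieces.

A link of $G-B$ between two different pieces is a back link. The tree path from its upper end down to its lower end must meet $B$. The first node of $B$ on that path has its parent in the piece of the upper end. So every such link touches an inner piece.

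Contract the pieces in $G-B$, and take a simple path from the piece of $s$ to the piece of $v$. Each inner piece touches at most two links of this path, so the path has at most $2f$ links. Let $S_1$ be the set of their ends in $G$. Then $|S_1|\le4f$ and $S_1\cap B=\emptyset$.

Let $E_1$ be the event that $S_1\subseteq A_1$ and $A_1\cap B=\emptyset$. Then
\[
\Pr[E_1]\ge(4/5)^{4f}(1/5)^f=(256/3125)^f .
\]
On $E_1$ there is an $s$--$v$ path $P$ in $G_1-B$, and no back link of $G_1$ touches $B$.

\emph{Step 3: the second sample.} Fix any $A_1$ for which $E_1$ holds. This fixes $G_1$, $G_2$ and the preferred children; fix $P$ as well. Let $Z$ be the set of tree links that join a node of $B$ to its parent or to its preferred child. Then $|Z|\le2f$. By Step~1, the graph $G_2-Z$ has at most $2f+1$ components.

No link of $P$ is in $Z$, so each link of $P$ is spare or belongs to $G_2-Z$. Contract the components of $G_2-Z$, and shorten the image of $P$ to a simple path. This gives at most $2f$ spare links of $P$ whose addition to $G_2-Z$ joins $s$ to $v$. Let $S_2$ be the set of their upper ends. Then $|S_2|\le2f$ and $S_2\cap B=\emptyset$.

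Let $E_2$ be the event that $S_2\subseteq A_2$ and $A_2\cap B=\emptyset$. Since $A_2$ is independent of $A_1$,
\[
\Pr[E_2\mid A_1]\ge(2/3)^{2f}(1/3)^f=(4/27)^f .
\]
Thus both events hold with probability at least $(1024/84375)^f\ge83^{-f}$.

\emph{Step 4: the set $C$.} Assume that both events hold. Let $C$ be the node set of the component of $s$ in $H-Z$. It contains $v$ by Step~3, and it induces a connected subgraph of $H$. Every link of $H$ with exactly one end in $C$ belongs to $Z$. It remains to show that $C\cap B=\emptyset$.

Suppose not. Take a shortest path in $H-Z$ from $s$ to $B$, and let its last link go from $x$ to $u\in B$. By $E_1$ this is a tree link. It is not in $Z$, so $x$ is a non-preferred child of $u$. It is not spare, because it belongs to $H$ and $u\notin A_2$. Hence $\low(x)\ge d(u)$.

It follows that every link of $G_1$ with exactly one end in $R_x$ has $u$ as its other end. Since $s\notin R_x$, the path must have visited $u$ before $x$. This contradicts its minimality. \qed

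\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
We need three known facts, and include their short derivations.

\begin{lemma}\label{lem:edmonds}
A $\lambda$-edge-connected network has spanning trees $R_1,\dots,R_\lambda$ such that each link lies in at most two of them, and the union of any $m$ of them is $m$-edge-connected.
\end{lemma}
\begin{proof}
Edmonds' theorem \cite{edmonds} says that a digraph has $\lambda$ arc-disjoint spanning arborescences rooted at $s$ if every non-empty node set avoiding $s$ is entered by at least $\lambda$ arcs. Apply it after replacing each link by two opposite arcs, and then forget the directions. Each link is used at most twice. Every arborescence enters every non-empty set avoiding $s$, and distinct arcs entering a set come from distinct links.
\end{proof}

The next lemma underlies a result of Cheriyan, Jord\'an and Ravi \cite{cjr}. The proof is a top-down colouring, as in \cite{igr}.

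\begin{lemma}\label{lem:colour}
Let $R$ be a spanning tree of a $3$-edge-connected graph. The links outside $R$ can be coloured with three colours so that deleting any one colour leaves a $2$-edge-connected graph.
\end{lemma}
\begin{proof}
Root $R$. A non-tree link \emph{covers} the tree path between its ends. This path consists of two branches, possibly empty, that descend from its top node. Colour the non-tree links in non-decreasing order of the depth of their top nodes.

Suppose that $\ell$ is to be coloured. An earlier link that covers a tree link in a branch of $\ell$ also covers all higher links of that branch. So the links of a branch that have been covered exactly once so far are all covered by the same earlier link. Give $\ell$ a colour different from those of the at most two earlier links that arise in this way.

By $3$-edge-connectivity, every tree link is covered at least twice. The first two links covering it have different colours. After one colour is deleted, the graph still contains $R$ and every remaining link lies on a cycle.
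\end{proof}

The last lemma is the link version of $st$-numbering; compare \cite{ir}.

\begin{lemma}\label{lem:two}
A $2$-edge-connected network has two probes that traverse all its links, with first traversals in opposite orders.
\end{lemma}
\begin{proof}
It suffices to order the links so that every prefix and every suffix forms a connected subgraph containing $s$. Here the empty prefix and the empty suffix are the single node $s$. The network can be built from $s$ by adding ears, possibly closed \cite{robbins}, and we use induction on the ears.

Let the next ear have ends $x,y$. Name them so that the shortest prefix $P$ containing $x$ is no longer than the shortest prefix containing $y$. The suffix after $P$ contains $y$. This is clear if $y=s$. Otherwise $y$ is an inner node of an earlier ear and lies on at least two links, of which at most one is in $P$. Insert the links of the ear directly after $P$, in order from $x$ to $y$. All prefixes and suffixes remain connected and contain $s$.
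\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $\lambda\ge K$, all defectives are visible. A feasible design of probes is therefore a feasible unconstrained design, which gives the lower bound.

For the upper bound, take the trees of Lemma~\ref{lem:edmonds}. The \emph{type} of a link is the set of indices of the trees that contain it. There are at most $1+\lambda+\binom\lambda2\le\lambda^2$ types. We use two families of probes.

\emph{Family 1.} For each $i$ and each test $t$ of an optimal unconstrained design, take the following probe. It first traverses all of $R_i$. It then traverses the links of $t$ in order, moving between them along $R_i$. This gives $\lambda T(N,K)$ probes.

\emph{Family 2.} For each $i$ and each pair $\{j,l\}$ of other indices, apply Lemma~\ref{lem:colour} to the tree $R_i$ in the $3$-edge-connected graph $R_i\cup R_j\cup R_l$. For each colour and each type, delete that colour and then add all links of $G$ of that type. The result is spanning and $2$-edge-connected. Take its two probes from Lemma~\ref{lem:two}. This gives at most $6\lambda^3\binom{\lambda-1}2\le3\lambda^5$ probes.

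Let $e\in\K$ and $B=\K\setminus\{e\}$. By Claim~\ref{cl:feasible}, we must find a probe that returns $e$.

\emph{Case 1: some $R_i$ avoids $B$.} If $e\in R_i$, the initial traversal of $R_i$ returns $e$. Otherwise the probes built from $R_i$ reproduce the outputs of the unconstrained design, and one of these is $e$ by \cite[Theorem~1]{mkb}.

\emph{Case 2: every $R_i$ meets $B$.} Any $K-2$ links meet at most $2K-4<\lambda$ trees. Hence $|B|=K-1\ge2$, and for each link of $B$ some tree meets $B$ in that link alone. In particular, the links of $B$ have distinct types.

Let $g$ be the link of $B$ with the same type as $e$, if there is one, and any link of $B$ otherwise. Choose $i$ with $R_i\cap B=\{g\}$, and choose $g'\in B\setminus\{g\}$. The other $K-3$ links of $B$ meet at most $2K-6=\lambda-3$ trees. So there are distinct $j,l\ne i$ with
\[
(R_i\cup R_j\cup R_l)\cap B\subseteq\{g,g'\}.
\]
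Since $g'\notin R_i$, deleting a suitable colour leaves a graph without $g'$. Now add the links of the type of $e$. By the choice of $g$, the only defectives in the resulting graph are $e$ and $g$. One of its two probes in Family~2 meets $e$ before $g$, and so returns $e$.

The last assertion of the theorem follows from \eqref{eq:spencer}.
\end{proof}

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{app:tradeoff}
Choose one of the trees $R_i$ of Lemma~\ref{lem:edmonds} uniformly at random. Add each other link independently with probability $1/\lambda$. Subdivide every link of this graph by a midpoint, call the result $H$, and take the random tour of $H$. Turn the tour into a probe by crossing a link whenever the tour visits its midpoint, and crossing back if the tour turns around there. The probe meets the links in the order in which the tour meets their midpoints.

Let $e\in\K$ be visible. Put $B=\K\setminus\{e\}$ and $q=\lfloor2(K-1)/\lambda\rfloor$. Each link lies in at most two trees, so some tree has $|R_i\cap B|\le q$. It is chosen with probability $1/\lambda$.

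For this tree, $R_i-B$ has at most $q+1$ components. Since $e$ is visible, at most $q$ further links outside $B$ join $s$ to an end of $e$ in $R_i-B$. Consider the event that these links and $e$ are present, and that no link of $B\setminus R_i$ is present. Its probability is at least
\[
\lambda^{-(q+1)}(1-1/\lambda)^{K}\ge\lambda^{-(q+1)}4^{-K/\lambda}.
\]

On this event, let $C$ be the component of $s$ after the midpoints of the links of $B$ are deleted from $H$. It contains the midpoint of $e$, and at most $2q$ links of $H$ leave it. By Lemma~\ref{lem:tour}, the probe then returns $e$ with probability at least $4^{-q}$.

Overall, the probe returns $e$ with probability at least
\[
\lambda^{-2}(4\lambda)^{-q}4^{-K/\lambda}\ge\lambda^{-2}(8\lambda)^{-2K/\lambda}.
\]
Claim~\ref{cl:union} completes the proof. \qed

\end{document}
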